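# Topological Types of Solution Sets of Vector Variational Inequalities for Nondifferentiable Convex Vector Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a convex vector optimization problem with $n$ variables and $p$ objectives. Lee and Lee placed the solution set of the vector variational inequality $(\mathrm{VVI})_3$, whose subgradients may depend on the test point, between that of the inequality with fixed subgradients and the efficient set. We show that, for a compact constraint set, the two outer sets are acyclic. For $n\geqslant2$ the middle set can have the homotopy type of any nonempty $F_{\sigma\delta}$ subset of the sphere $\mathbb S^{n-2}$, even with two objectives on a box, but never that of $\mathbb S^{n-1}$. For compact constraint sets and $p\geqslant 2$, its largest possible number of components is $1$ if $n=1$, $2p+1$ if $n=2$, and the continuum if $n\geqslant3$. When unbounded constraint sets are allowed, the solution sets of $(\mathrm{VVI})_3$ are, up to homeomorphism, exactly the $F_{\sigma\delta}$ subsets of Euclidean spaces.

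**Mathematics Subject Classification (2020).** 90C29, 90C25, 49J40

**Key words:** Connected components, Efficient solutions, Exposed faces, Homotopy type, Nondifferentiable convex vector optimization, Vector variational inequalities

## 1. Introduction and preliminary results

Let $f_i:\mathbb R^n\to\mathbb R$, $i=1,\dots,p$, be convex functions and let $D\subset\mathbb R^n$ be nonempty, closed and convex. These assumptions hold throughout. We study the problem

$$\text{(VP)}\qquad\begin{array}{ll}\text{Minimize}& f(x):=(f_1(x),\dots,f_p(x))\\ \text{subject to}& x\in D.\end{array}$$

A point $x\in D$ is *efficient* if no $z\in D$ satisfies $f(z)-f(x)\in-\mathbb R^p_+\setminus\{0\}$. By Geoffrion's theorem [1], it is *properly efficient* exactly when it minimizes $\sum_i\lambda_if_i$ over $D$ for some $\lambda_1,\dots,\lambda_p>0$. We write $Eff(\mathrm{VP})$ and $PrEff(\mathrm{VP})$ for the two sets.

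Giannessi [2] related differentiable problems (VP) to vector variational inequalities. With subdifferentials, the Stampacchia inequality takes several forms, according to the order of the quantifiers. We keep the numbering of Lee and Lee [3].

$(\mathrm{VVI})_2$  Find $x\in D$ for which $\exists\,\xi_i\in\partial f_i(x)$, $i=1,\dots,p$, such that $\forall z\in D$,
$$(\langle\xi_1,z-x\rangle,\dots,\langle\xi_p,z-x\rangle)\notin-\mathbb R^p_+\setminus\{0\}.$$

$(\mathrm{VVI})_3$  Find $x\in D$ for which $\forall z\in D$, $\exists\,\xi_i\in\partial f_i(x)$, $i=1,\dots,p$, such that
$$(\langle\xi_1,z-x\rangle,\dots,\langle\xi_p,z-x\rangle)\notin-\mathbb R^p_+\setminus\{0\}.$$

Lee and Lee proved that
$$PrEff(\mathrm{VP})\subset sol(\mathrm{VVI})_2\subset sol(\mathrm{VVI})_3\subset Eff(\mathrm{VP}),\tag{1.1}$$
where the last set is also the solution set of the Minty inequality. They showed that the weak versions of $(\mathrm{VVI})_2$ and $(\mathrm{VVI})_3$ have the same solutions, and that the first three sets in (1.1) coincide for polyhedral data. They also gave an example in which the two middle sets differ by one end point of a curve. One may therefore ask whether these two sets must at least have the same closure or the same topological invariants.

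Earlier results on compact constraint sets suggest that all the sets in (1.1) should be connected. The connectedness of efficient sets and the contractibility of their images have long been studied ([4–7]). For connectedness of solution sets of monotone vector variational inequalities, see [8–10], and see [11] for weak inequalities with multifunctions. In particular, Hieu [12, Theorem 4.4] proved that a bounded Pareto solution set is connected if the operators are single-valued, continuous and monotone and the constraint set is polyhedral. The monotone affine examples in [13] have a number of components linear in $n$, and all these components are unbounded. We know of no earlier example in which $D$ is compact and $sol(\mathrm{VVI})_3$ is disconnected.

In this paper we determine how far $sol(\mathrm{VVI})_3$ can depart from its neighbours in (1.1).

- If $D$ is compact, the other three sets are acyclic (Theorem 2.1). In contrast, $sol(\mathrm{VVI})_3$ can have the homotopy type of any nonempty $F_{\sigma\delta}$ subset of $\mathbb S^m$, with two objectives on a box in $\mathbb R^{m+2}$ (Theorem 2.5). For $\mathbb S^m$ itself, $m\geqslant 1$, fewer variables do not suffice (Proposition 3.3).
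- If $D$ may be unbounded, the possible homeomorphism types of $sol(\mathrm{VVI})_3$ are exactly those of $F_{\sigma\delta}$ subsets of Euclidean spaces (Theorem 2.5).
- If $D\subset\mathbb R^2$ is compact, $sol(\mathrm{VVI})_3$ has at most $2p+1$ components, and this bound is attained for every $p\geqslant2$ (Proposition 3.2).

Thus Hieu's theorem does not extend to multifunctions in the form $(\mathrm{VVI})_3$, even for subdifferentials. The main step is an exact description of the solutions of $(\mathrm{VVI})_3$ that share one objective value (Theorems 2.2 and 2.3). It uses the following notions. Inequalities between vectors are componentwise.

**DEFINITION 1.1.** The *efficient fibre* of $x\in Eff(\mathrm{VP})$ is the closed convex set
$$\{z\in D\mid f(z)=f(x)\}=\{z\in D\mid f(z)\leqslant f(x)\}.$$
A union of efficient fibres is called *saturated*.

**DEFINITION 1.2.** Let $K\subset\mathbb R^d$ be nonempty, closed and convex. For $u\in\mathbb R^d$, let $K^u$ be the set of maximizers of $\langle u,\cdot\rangle$ over $K$. For $U\subset\mathbb R^d$, put $K^U=\bigcup_{u\in U}K^u$. A set $X\subset K$ is *admissible in $K$* if
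$$X=\bigcap_{k=1}^\infty K^{U_k}$$
for some $\sigma$-compact, possibly empty, sets $U_k\subset\mathbb R^d$.

An $F_{\sigma\delta}$ subset of a Euclidean space is a countable intersection of $\sigma$-compact sets. The admissible subsets of a polytope are the unions of its faces. Those of the Euclidean unit ball of $\mathbb R^{m+1}$ are the ball itself and the $F_{\sigma\delta}$ subsets of its boundary $\mathbb S^m$.

A space is *acyclic* if it has the integral Čech cohomology of a point. Such a space is nonempty and connected. We write $s_+=\max\{s,0\}$, and $f'(x;v)$ denotes the vector of directional derivatives
$$f_i'(x;v)=\max_{\xi\in\partial f_i(x)}\langle\xi,v\rangle .$$
For standard facts of convex analysis we refer to [14]. We close this section with the lemmas used later.

**LEMMA 1.1.** [3, Proposition 3.2] *If $D$ and $f_1,\dots,f_p$ are polyhedral, then $sol(\mathrm{VVI})_3=PrEff(\mathrm{VP})$.*

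The next reformulation also appears in [3].

**LEMMA 1.2.** *A point $x\in D$ solves $(\mathrm{VVI})_3$ if and only if no $z\in D$ satisfies*
$$f'(x;z-x)\in-\mathbb R^p_+\setminus\{0\}.\tag{1.2}$$

*Proof.* Among the vectors $(\langle\xi_i,z-x\rangle)_i$ with $\xi_i\in\partial f_i(x)$, the vector $f'(x;z-x)$ is the componentwise largest. Hence all of them lie in $-\mathbb R^p_+\setminus\{0\}$ exactly when it does. □

**LEMMA 1.3.** *Let $x,y$ lie in one efficient fibre and let $\xi\in\partial f_i(x)$. Then $\langle\xi,y-x\rangle\leqslant0$. If equality holds, then $\xi\in\partial f_i(y)$.*

*Proof.* We have $\langle\xi,y-x\rangle\leqslant f_i(y)-f_i(x)=0$. In the case of equality, $f_i(z)\geqslant f_i(x)+\langle\xi,z-x\rangle=f_i(y)+\langle\xi,z-y\rangle$ for all $z$. □

**LEMMA 1.4.** (1) (Vietoris–Begle; [15, Theorem 6.9.15]) *A closed continuous surjection between metrizable spaces with acyclic fibres induces an isomorphism in Čech cohomology.*

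(2) (Borsuk; [16, Chapter VI]) *If $m\geqslant1$ and a compact set $T\subset\mathbb R^{m+1}$ has connected complement, then every continuous map $T\to\mathbb S^m$ is homotopic to a constant.*

The last lemma encodes an admissible set in the directional derivatives of a convex function.

**LEMMA 1.5.** *Let $K\subset\mathbb R^d$ be closed and convex with nonempty interior, and let $X\neq K$ be admissible in $K$. There is a convex function $H:\mathbb R^d\times\mathbb R\to[0,\infty)$, vanishing on $K\times\{0\}$, with the following properties.*

(i) *If $x\in X$, then $H'((x,0);(v,\tau))>0$ for all $v\in\mathbb R^d$ and $\tau>0$.*

(ii) *If $x\in K\setminus X$, then $H'((x,0);(b-x,\tau))=0$ for some $b\in K$ and $\tau\in(0,1]$.*

(iii) *If $b\in\operatorname{int}K$, then $H(b,t)=O(t^3)$ as $t\downarrow0$.*

(iv) *If $K+e\subset K$, then $H(x+e,t)\leqslant H(x,t)$ for all $(x,t)$.*

*Proof.* Write $X=\bigcap_jK^{U_j}$. Since $X\ne K$, some $U_j$ does not contain $0$, and we may substitute it for every set of the sequence that does. After normalization, all the $U_j$ consist of unit vectors.

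Let $\sigma$ be the support function of $K$, which is lower semicontinuous. If $\sigma(u)=+\infty$, then $K^u=\emptyset$, so $u$ can be discarded. Hence we may assume that $U_j$ is the union of an at most countable family $\mathcal V_j$ of nonempty compact sets on which $\sigma$ is bounded. For $V\in\mathcal V_j$, put
$$r_V(x)=\min_{u\in V}\,\bigl(\sigma(u)-\langle u,x\rangle\bigr).$$
The minimum is attained, so the zero set of $r_V$ in $K$ is $K^V$. Moreover, $r=r_V$ has these properties:

- $r$ is concave, $1$-Lipschitz and nonnegative on $K$;
- $r(b)\geqslant\delta$ whenever the ball with centre $b$ and radius $\delta$ lies in $K$;
- $r(x+e)\geqslant r(x)$ whenever $K+e\subset K$, because $\sigma(u)<\infty$ forces $\langle u,e\rangle\leqslant0$.

For $k\geqslant1$, list the averages
$$\tfrac1k(r_{V_1}+\dots+r_{V_k}),\qquad V_j\in\mathcal V_j,$$
as $r_{k1},r_{k2},\dots$; the list may be finite or empty. These functions have the same three properties. For $x\in K$,
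$$r_{kl}(x)=0\ \text{ for some } l\iff x\in K^{U_1}\cap\dots\cap K^{U_k}.\tag{1.3}$$
Define
$$H=\sum_{k,l}4^{-k}2^{-l}h_{kl},\qquad h_{kl}(x,t)=\bigl(t-2^{-k}r_{kl}(x)\bigr)_+ .$$
Each $h_{kl}$ is convex, nonnegative, $2$-Lipschitz and zero on $K\times\{0\}$. So $H$ is finite, convex, nonnegative and zero on $K\times\{0\}$. By dominated convergence, its directional derivatives can be computed term by term. At points of $K\times\{0\}$, all these terms are nonnegative.

(i) Choose $k$ with $2^{-k}\|v\|<\tau$. By (1.3), there is $l$ with $r_{kl}(x)=0$. For $\theta>0$ we have $h_{kl}(x+\theta v,\theta\tau)\geqslant\theta(\tau-2^{-k}\|v\|)$, so this term has a positive derivative.

(ii) Choose $k_0$ with $x\notin K^{U_{k_0}}$. Take a ball in $K$ with centre $b$ and radius $\delta\in(0,1]$, and put $\tau=2^{-k_0}\delta$. By concavity, $r_{kl}(x+\theta(b-x))\geqslant\theta\delta$ for $\theta\in[0,1]$. Hence $h_{kl}(x+\theta(b-x),\theta\tau)=0$ if $k\leqslant k_0$. If $k>k_0$, then $r_{kl}(x)>0$ by (1.3), so $h_{kl}$ vanishes near $(x,0)$. Thus every term has derivative $0$ in the direction $(b-x,\tau)$.

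(iii) Let the ball with centre $b$ and radius $\delta>0$ lie in $K$, and let $t>0$. Then $h_{kl}(b,t)\leqslant t$, and $h_{kl}(b,t)=0$ unless $2^{-k}<t/\delta$. Therefore $H(b,t)\leqslant 4t^3/(3\delta^2)$.

(iv) This follows from $r_{kl}(x+e)\geqslant r_{kl}(x)$. □

## 2. Structure of the solution sets

We first treat the neighbours of $sol(\mathrm{VVI})_3$ in (1.1). The contraction of the set of efficient values below is in the spirit of [4, 6, 7]. The additional observation is that $sol(\mathrm{VVI})_2$ is saturated.

**THEOREM 2.1.** (1) *The sets $PrEff(\mathrm{VP})$, $sol(\mathrm{VVI})_2$ and $Eff(\mathrm{VP})$ are saturated.*

(2) *If $D$ is compact, every saturated set $S$ containing $PrEff(\mathrm{VP})$ is acyclic. In particular, the three sets in* (1) *are then acyclic.*

*Proof.* (1) Efficiency and proper efficiency of a feasible point depend only on its objective value. Let $x$ solve $(\mathrm{VVI})_2$ with subgradients $\xi_i$, and let $y$ lie in the fibre of $x$. By Lemma 1.3, the vector $(\langle\xi_i,y-x\rangle)_i$ lies in $-\mathbb R^p_+$, so it must be zero. Hence $\xi_i\in\partial f_i(y)$ and $\langle\xi_i,z-y\rangle=\langle\xi_i,z-x\rangle$ for all $z$. Thus $y$ solves $(\mathrm{VVI})_2$.

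(2) For $w\in\mathbb R^p$ and $\theta>0$, the function
$$E_{w,\theta}(v)=\sum_{i=1}^p\exp\bigl((v_i-w_i)/\theta\bigr)$$
is strictly convex and increasing in each $v_i$. So all minimizers $x$ of $E_{w,\theta}\circ f$ over $D$ have the same value $f(x)$, which we call $\pi(w,\theta)$. By this uniqueness and the compactness of $D$, the map $\pi$ is continuous.

If $x$ is such a minimizer, $z\in D$ and $\tau\in[0,1]$, then
$$E_{w,\theta}\bigl(f(x)+\tau(f(z)-f(x))\bigr)\geqslant E_{w,\theta}\bigl(f(x+\tau(z-x))\bigr)\geqslant E_{w,\theta}(f(x)).$$
Hence $\langle\nabla E_{w,\theta}(f(x)),f(z)-f(x)\rangle\geqslant0$. The gradient has positive components, so $x\in PrEff(\mathrm{VP})$ and $\pi(w,\theta)\in f(S)$.

Put $\pi(w,0)=w$ for $w\in f(S)$. We check that $\pi$ is continuous on $f(S)\times[0,1]$. Let $w^k\to w$ in $f(S)$ and $\theta_k\to0$ with $\theta_k>0$. Since $w^k\in f(D)$ and $E_{w^k,\theta_k}(w^k)=p$, we have
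$$\pi_i(w^k,\theta_k)\leqslant w^k_i+\theta_k\log p,\qquad i=1,\dots,p.$$
Every cluster point of $\pi(w^k,\theta_k)$ therefore lies in the compact set $f(D)$ and is $\leqslant w$. By efficiency it equals $w$.

So the identity of $f(S)$ is homotopic to $\pi(\cdot,1)$. The latter is homotopic to a constant through the maps $w\mapsto\pi(\tau w,1)$, $\tau\in[0,1]$. Thus $f(S)$ is contractible.

Since $S$ is saturated, $f(C\cap S)=f(C)\cap f(S)$ for every closed $C\subset D$. Hence $f:S\to f(S)$ is a closed map. Its fibres are compact and convex, and Lemma 1.4(1) applies. □

The set $sol(\mathrm{VVI})_3$ need not be saturated. The next two theorems show that the parts of a fibre which it can contain are precisely the admissible ones.

**THEOREM 2.2.** *For every problem* (VP), *the set $sol(\mathrm{VVI})_3$ is an $F_{\sigma\delta}$ subset of $\mathbb R^n$. For every efficient fibre $K$, the set $K\cap sol(\mathrm{VVI})_3$ is admissible in $K$.*

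*Proof.* Put $D_k=\{z\in D\mid\|z\|\leqslant k\}$. Let $A_k$ be the set of pairs $(x,\eta)\in D\times\mathbb R^n$ such that, for some $\lambda_i\geqslant1$ and $\xi_i\in\partial f_i(x)$,
$$\eta=\sum_{i=1}^p\lambda_i\xi_i\quad\text{and}\quad\langle\eta,z-x\rangle\geqslant-1/k\quad\forall z\in D_k.\tag{2.1}$$
The subdifferentials are locally bounded and have closed graphs. So the extra restrictions $\|x\|\leqslant M$ and $\lambda_i\leqslant M$ define a compact subset of $A_k$, and $A_k$ is $\sigma$-compact. Let $P_k$ be its projection to the first factor. We claim that
$$sol(\mathrm{VVI})_3=\bigcap_{k=1}^\infty P_k.\tag{2.2}$$

Fix $x\in D$ and put $g_i(z)=f_i'(x;z-x)$. If some $z\in D$ satisfies (1.2), then
$$\Bigl\langle\sum_i\lambda_i\xi_i,z-x\Bigr\rangle\leqslant\sum_i\lambda_ig_i(z)\leqslant\sum_ig_i(z)<0$$
for all $\lambda_i\geqslant 1$ and $\xi_i\in\partial f_i(x)$. Hence $x\notin P_k$ for large $k$.

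Conversely, let $x\in sol(\mathrm{VVI})_3$ and fix $k$. We may assume that $D_k\neq\emptyset$. By Lemma 1.2, the continuous function $\sum_i(g_i)_+$ is positive on the compact set $\{z\in D_k\mid\sum_ig_i(z)\leqslant-1/k\}$. So there is $M>0$ with
$$\sum_i\bigl(g_i(z)+M(g_i(z))_+\bigr)\geqslant-1/k\qquad\forall z\in D_k.$$
The left side equals $\max_{\eta\in B}\langle\eta,z-x\rangle$, where
$$B=\Bigl\{\sum_i\lambda_i\xi_i\Bigm|1\leqslant\lambda_i\leqslant1+M,\ \xi_i\in\partial f_i(x)\Bigr\}.$$
Both $B$ and $D_k$ are compact and convex. The minimax theorem gives one $\eta\in B$ satisfying (2.1). This proves (2.2), and with it the first assertion.

Now let $K$ be an efficient fibre. The set
$$U_k=\{\eta\mid(x,\eta)\in A_k\text{ for some }x\in K\}$$
is $\sigma$-compact. By (2.2), it suffices to show that $K\cap P_k=K^{U_k}$.

Let $x\in K$ and $(x,\eta)\in A_k$, with $\lambda_i,\xi_i$ as in (2.1). By Lemma 1.3, $\langle\xi_i,y-x\rangle\leqslant0$ for all $y\in K$ and all $i$. So $x\in K^\eta$, which gives $K\cap P_k\subset K^{U_k}$. If $y\in K^\eta$, then $\langle\eta,y-x\rangle=0$, and so $\langle\xi_i,y-x\rangle=0$ for every $i$. Hence $\xi_i\in\partial f_i(y)$ and $(y,\eta)\in A_k$. This gives the reverse inclusion. □

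For the converse we use the function
$$\varphi(s,t)=\sqrt{s^2+t^2}-s,$$
which, after a change of coordinates, is the first objective in [3, Example 2.2]. It is convex and nonnegative, and it vanishes exactly when $t=0$ and $s\geqslant0$. It is nonincreasing in $s$, and strictly decreasing in $s$ if $t\ne0$. Hence $\varphi(\rho(x),t)$ is convex in $(x,t)$ whenever $\rho$ is concave. For $s>0$,
$$\varphi(s,t)=\frac{t^2}{\sqrt{s^2+t^2}+s}\leqslant\frac{t^2}{2s}.\tag{2.3}$$

Admissibility does not change when $K$ is regarded as a subset of its affine hull. So the assumption on the interior below loses no generality.

**THEOREM 2.3.** *Let $K\subset\mathbb R^d$ be closed and convex with nonempty interior, and let $X$ be admissible in $K$. There are a convex function $f_1$ and a linear function $f_2$ on $\mathbb R^{d+1}$ such that, for every closed convex $D\supset K\times[0,1]$, the set $K\times\{0\}$ is an efficient fibre and*
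$$(K\times\{0\})\cap sol(\mathrm{VVI})_3=X\times\{0\}.$$

*Proof.* If $X=K$, take $f_1(x,t)=\operatorname{dist}(x,K)+|t|$ and $f_2(x,t)=-t$. Then $K\times\{0\}$ is the set of minimizers of $2f_1+f_2$, and the assertion follows from (1.1).

Let $X\neq K$. Take $H$ from Lemma 1.5 and any concave $\rho:\mathbb R^d\to\mathbb R$ that is positive on $K$. Put
$$f_1(x,t)=\operatorname{dist}(x,K)+\varphi(\rho(x),t)+H(x,t),\qquad f_2(x,t)=-t.\tag{2.4}$$
The three summands of $f_1$ are convex and nonnegative, and the zero set of $f_1$ is $K\times\{0\}$. As $f_2$ vanishes there, this set is an efficient fibre.

Let $x\in K$. In every direction we have $f_1'((x,0);\cdot)\geqslant H'((x,0);\cdot)\geqslant0$. By Lemma 1.2, the point $(x,0)$ fails to solve $(\mathrm{VVI})_3$ exactly when some $(z,\tau)\in D$ satisfies
$$\tau>0\quad\text{and}\quad f_1'((x,0);(z-x,\tau))=0.$$
For $x\in X$, this is excluded by Lemma 1.5(i). For $x\notin X$, take $(z,\tau)=(b,\tau)$ from Lemma 1.5(ii). The distance term vanishes on the segment $[x,b]$. The second term has derivative $0$ by (2.3), because $\rho(x)>0$. Hence $f_1'((x,0);(b-x,\tau))=0$. □

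The freedom in the choice of $\rho$ lets us control all the remaining solutions.

**THEOREM 2.4.** *Let $K\subset\mathbb R^d$ be compact and convex with nonempty interior, let $X\ne K$ be admissible in $K$, and let $a\in K$. There are a problem* (VP) *on a box in $\mathbb R^{d+1}$, with $p=2$ and $f_2$ linear, and a continuous map $\gamma:[0,1]\to\mathbb R^d$ with $\gamma(0)=a$, such that*
$$\begin{aligned}PrEff(\mathrm{VP})=sol(\mathrm{VVI})_2&=\Gamma,\\ sol(\mathrm{VVI})_3&=\Gamma\cup(X\times\{0\}),\\ Eff(\mathrm{VP})&=\Gamma\cup(K\times\{0\}),\end{aligned}$$
*where $\Gamma=\{(\gamma(t),t)\mid0<t\leqslant1\}$.*

*Proof.* Take a compact box $Q\supset K$ and put $D=Q\times[0,1]$. Use (2.4) with $\rho(x)=R-\|x-a\|^2$, where $R$ is so large that $\rho\geqslant1$ on $Q$.

For $t>0$, the function $\varphi(\cdot,t)$ is convex and strictly decreasing, while $\rho$ is strictly concave. So $f_1(\cdot,t)$ is strictly convex and has a unique minimizer $\gamma(t)$ over $Q$. By compactness, $\gamma$ is continuous on $(0,1]$. For $b\in\operatorname{int}K$, (2.3) and Lemma 1.5(iii) give
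$$\frac1{\sqrt{\rho(\gamma(t))^2+t^2}+\rho(\gamma(t))}\leqslant\frac{f_1(\gamma(t),t)}{t^2}\leqslant\frac{f_1(b,t)}{t^2}\longrightarrow\frac1{2\rho(b)}\qquad(t\downarrow0).$$
Thus every cluster point $c$ of $\gamma(t)$ as $t\downarrow0$ satisfies $\rho(c)\geqslant\rho(b)$. Letting $b\to a$, we obtain $c=a$. So $\gamma$ extends continuously by $\gamma(0)=a$.

If $(x,t)$ is efficient, then $x$ minimizes $f_1(\cdot,t)$ over $Q$. Hence $Eff(\mathrm{VP})\subset\Gamma\cup(K\times\{0\})$.

The function $\omega(t)=\min_{x\in Q}f_1(x,t)$ is finite and convex on $\mathbb R$, and $\omega(t)>0=\omega(0)$ for $t>0$. So any subgradient $\mu$ of $\omega$ at $t\in(0,1]$ is positive, and $(\gamma(t),t)$ minimizes $f_1+\mu f_2$ over $D$. Thus $\Gamma\subset PrEff(\mathrm{VP})$.

The formulas for $sol(\mathrm{VVI})_3$ and $Eff(\mathrm{VP})$ now follow from (1.1) and Theorem 2.3. Finally, $sol(\mathrm{VVI})_2$ is a saturated subset of $sol(\mathrm{VVI})_3$. Since $X\neq K$, it does not meet $K\times\{0\}$. □

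**THEOREM 2.5.** (1) *Let $m\geqslant0$ and let $X$ be a nonempty $F_{\sigma\delta}$ subset of $\mathbb S^m$. There is a problem* (VP) *on a box in $\mathbb R^{m+2}$, with $p=2$ and $f_2$ linear, such that*
$$sol(\mathrm{VVI})_3\setminus sol(\mathrm{VVI})_2=X\times\{0\}$$
*and this set is a strong deformation retract of $sol(\mathrm{VVI})_3$. The other three sets in* (1.1) *are contractible.*

(2) *A topological space is homeomorphic to $sol(\mathrm{VVI})_3$ for some problem* (VP) *if and only if it is homeomorphic to an $F_{\sigma\delta}$ subset of a Euclidean space. For a subset of $\mathbb R^m$, $m\geqslant1$, one can take $p=2$ and $D=\mathbb R^{m+2}$.*

*Proof.* (1) Apply Theorem 2.4 to the unit ball $K$ of $\mathbb R^{m+1}$, with $a\in X$. For $\theta\in[0,1]$, send $(\gamma(t),t)$ to $(\gamma(\theta t),\theta t)$ and fix $K\times\{0\}$ pointwise. This homotopy is continuous on each of the closed sets $\Gamma\cup\{(a,0)\}$ and $K\times\{0\}$, and hence on their union. It retracts $sol(\mathrm{VVI})_3$ onto $X\times\{0\}$ and $Eff(\mathrm{VP})$ onto $K\times\{0\}$. The set $\Gamma$ is homeomorphic to $(0,1]$.

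(2) Necessity is part of Theorem 2.2. Let $Y=\bigcap_kY_k$ with $\sigma$-compact sets $Y_k\subset\mathbb R^m$, and put
$$K=\{(w,s)\in\mathbb R^m\times\mathbb R\mid s\geqslant\|w\|^2\},\qquad X=\{(w,\|w\|^2)\mid w\in Y\}.$$
Since $K^{(2w,-1)}=\{(w,\|w\|^2)\}$, the sets $U_k=\{(2w,-1)\mid w\in Y_k\}$ show that $X$ is admissible in $K$.

Use (2.4) with $\rho(w,s)=1+s$ and $D=\mathbb R^{m+2}$. For $e=(0,1)\in\mathbb R^m\times\mathbb R$ we have $K+e\subset K$. Replacing $x$ by $x+e$ therefore increases neither $\operatorname{dist}(x,K)$ nor, by Lemma 1.5(iv), $H(x,t)$. If $t\neq0$, it strictly decreases $\varphi(\rho(x),t)$. So no point with $t\ne0$ is efficient. A point $(x,0)$ with $x\notin K$ is dominated by the points of $K\times\{0\}$. Hence $Eff(\mathrm{VP})=K\times\{0\}$. By Theorem 2.3, $sol(\mathrm{VVI})_3=X\times\{0\}$, which is homeomorphic to $Y$. □

The following examples show that a single square root already produces complicated solution sets.

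**EXAMPLE 2.1.** For $n\geqslant 2$, the set $sol(\mathrm{VVI})_3$ can have $2^{n-1}+1$ components, with two semialgebraic objectives on $[0,1]^n$.

Let $d=n-1$ and $Q=[0,1]^d$. Let $r$ be a concave piecewise affine function on $\mathbb R^d$ that is nonnegative and not identically zero on $Q$. Put
$$D=Q\times[0,1],\qquad f_1(x,t)=\sqrt{r(x)^2+t^2}-r(x),\qquad f_2(x,t)=-t.$$
Let $Z$ be the set of zeros of $r$ in $Q$, and let $C$ be the set of its maximizers over $Q$. Then
$$sol(\mathrm{VVI})_3=(Z\times\{0\})\cup(C\times(0,1]).\tag{2.5}$$

Indeed, for $t>0$ the minimizers of $f_1(\cdot,t)$ over $Q$ are the points of $C$. They give properly efficient points, as in the proof of Theorem 2.4. If $r(x)>0$, then $f_1$ has derivative $0$ at $(x,0)$, so the test point $(x,1)$ satisfies (1.2). If $r(x)=0$, then $f_1'((x,0);(v,\tau))=\varphi(r'(x;v),\tau)$, which is nonnegative, and positive for $\tau>0$. This proves (2.5).

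The sets $Z$ and $C$ are compact and disjoint. So the components of (2.5) are those of $Z\times\{0\}$ together with the convex set $C\times(0,1]$. For $r(x)=\sum_j\min\{x_j,1-x_j\}$, the set $Z$ consists of the $2^{n-1}$ vertices of $Q$.

**EXAMPLE 2.2.** It is PSPACE-hard to decide whether two given solutions of $(\mathrm{VVI})_3$ lie in the same component, already for the problems of Example 2.1 with $r$ given as a sum of minima of affine functions.

Take a Boolean formula in 3-conjunctive normal form with variables $y_1,\dots,y_d$. We may assume that it has at least one clause and that no clause contains both a variable and its negation. Assign $1-x_j$ to the literal $y_j$ and $x_j$ to the literal $\neg y_j$. Let $r$ be the sum, over the clauses, of the minimum of the functions assigned to their literals.

Then $Z$ is a union of faces of $Q$, and its vertices are the satisfying assignments. If both ends of an edge of $Q$ are satisfying, each clause has a true literal in a variable that is constant along the edge. So the edge lies in $Z$. Thus two satisfying assignments lie in one component of $Z$ exactly when they are joined by single-variable changes through satisfying assignments. Deciding this is PSPACE-complete by a theorem of Gopalan, Kolaitis, Maneva and Papadimitriou [17].

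## 3. Special cases

We now examine which assumptions on the objectives or on the dimension restrict the behaviour found above. The first proposition covers, in particular, maxima of finitely many differentiable convex functions.

**PROPOSITION 3.1.** *Suppose that some $f_i$ is strictly convex, or that $\partial f_i(x)$ is a polytope for every $i$ and every $x\in D$. Then $sol(\mathrm{VVI})_3$ is saturated. If in addition $D$ is compact, it is acyclic.*

*Proof.* In the first case, every efficient fibre is a single point.

In the second case, let $x\in sol(\mathrm{VVI})_3$, let $y$ lie in the fibre of $x$, and let $z\in D$. Put $z_\theta=y+\theta(z-y)$. Then $f_i'(x;z_\theta-x)$ is the maximum of
$$\langle\xi,y-x\rangle+\theta\langle\xi,z-y\rangle$$
over the vertices $\xi$ of $\partial f_i(x)$. Since $f_i$ is constant on $[x,y]$, the largest value of $\langle\xi,y-x\rangle$ is $0$. So for small $\theta>0$ the maximum is attained at a vertex with $\langle\xi,y-x\rangle=0$. This vertex belongs to $\partial f_i(y)$ by Lemma 1.3. Hence, for small $\theta>0$,
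$$f'(x;z_\theta-x)\leqslant\theta f'(y;z-y).$$
Since $z_\theta\in D$, Lemma 1.2 shows that $f'(y;z-y)\notin-\mathbb R^p_+\setminus\{0\}$. So $y\in sol(\mathrm{VVI})_3$.

The last assertion follows from Theorem 2.1. □

**PROPOSITION 3.2.** *Let $p\geqslant2$. Over all problems* (VP) *with $p$ objectives and compact $D\subset\mathbb R^n$, the largest number of components of $sol(\mathrm{VVI})_3$ is*
$$1\ \text{ if }n=1,\qquad 2p+1\ \text{ if }n=2,\qquad 2^{\aleph_0}\ \text{ if }n\geqslant3.$$

*Proof.* Call an efficient fibre *deficient* if it is not contained in $sol(\mathrm{VVI})_3$. A face $K^u$ that meets the relative interior of $K$ equals $K$. So, by Theorem 2.2, no relative interior point of a deficient fibre solves $(\mathrm{VVI})_3$.

We claim that no deficient fibre has dimension $n$, and that at most $p$ of them have dimension $n-1$.

Let $K$ be deficient with $\dim K\geqslant n-1$, and let $x$ be a relative interior point of $K$. Choose $z\in D$ satisfying (1.2), and $j$ with $f_j'(x;z-x)<0$. By Lemma 1.3, all subgradients of the $f_i$ at $x$ are orthogonal to $K-x$. Hence $z\notin\operatorname{aff}K$, and $\operatorname{aff}K$ is a hyperplane.

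Let $L$ be the closed half-space bounded by $\operatorname{aff}K$ that does not contain $z$. For $y\in L$, write $y-x=w-\alpha(z-x)$, with $w$ parallel to $\operatorname{aff}K$ and $\alpha\geqslant0$. For $\xi_i\in\partial f_i(x)$ we get
$$f_i(y)-f_i(x)\geqslant-\alpha\langle\xi_i,z-x\rangle\geqslant0.$$
Therefore
$$f\geqslant f(x)\ \text{ on }L,\qquad Eff(\mathrm{VP})\cap L=K.\tag{3.1}$$

Suppose that for each $i$ there is $y_i\in D\setminus L$ with $f_i(y_i)\leqslant f_i(x)$. Then $f_i\leqslant f_i(x)$ on the convex hull of $K\cup\{y_i\}$. This hull contains $x+\theta(z-x)$ for small $\theta>0$, because $x$ is relatively interior to $K$ and $y_i,z$ lie strictly on the same side of $\operatorname{aff}K$. So $f(x+\theta(z-x))\leqslant f(x)$ for small $\theta>0$, with strict inequality in component $j$. This contradicts the efficiency of $x$.

Hence there is $i$ with $f_i>f_i(x)$ on $D\setminus L$. Together with (3.1), this gives
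$$K=Eff(\mathrm{VP})\cap\operatorname*{argmin}_Df_i .$$
Thus $K$ is determined by $i$, and the claim follows.

Let $S$ be the union of the efficient fibres that are not deficient. It contains $PrEff(\mathrm{VP})$, so it is connected by Theorem 2.1. Every point of $sol(\mathrm{VVI})_3\setminus S$ is a relative boundary point of a deficient fibre. For $n=1$ there is no such point. For $n=2$ such points are end points of at most $p$ segments, so there are at most $2p+1$ components. Example 3.1 attains this bound.

For $n\geqslant3$, apply Theorem 2.5(1) to a Cantor set in $\mathbb S^{n-2}$, and repeat $f_2$ to obtain $p$ objectives. By Lemma 1.2, the repetition does not change $sol(\mathrm{VVI})_3$. □

**EXAMPLE 3.1.** The bound $2p+1$ is attained for every $p\geqslant2$.

Let $D$ be a regular $2p$-gon with sides of length $2$, and let $K_1,\dots,K_p$ be alternate sides. They are pairwise disjoint. For each $i$, choose Cartesian coordinates $(s_i,t_i)$ in which $K_i=\{|s_i|\leqslant1,\ t_i=0\}$ and $t_i\geqslant0$ on $D$. Put $\psi_i=\varphi(1-|s_i|,t_i)$.

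Choose $\delta>0$ such that the sets $\{x\in D\mid t_i(x)\leqslant2\delta\}$ are pairwise disjoint. Choose $M>0$ with $M\delta\geqslant\psi_i$ on $D$ for all $i$. Define
$$f_i=\max\Bigl\{\psi_i,\ \max_{j\ne i}M(2\delta-t_j)\Bigr\},\qquad i=1,\dots,p.$$
On the relatively open set $W_i=\{x\in D\mid t_i(x)<\delta\}$ we have
$$f_i=\psi_i,\qquad f_j=M(2\delta-t_i)\quad(j\neq i).$$
So $f$ is constant on $K_i$, which is the set of minimizers of $f_i$ over $D$. Hence $K_i$ is an efficient fibre.

Let $x$ be an end point of $K_i$ and let $z\in D$. If $t_i(z)=0$, then $z\in K_i$ and $f'(x;z-x)=0$. If $t_i(z)>0$, then $f_i'(x;z-x)>0$, as in Example 2.1. So $x\in sol(\mathrm{VVI})_3$.

At any other point $x\in K_i$, every $z\in\operatorname{int}D$ gives $f_i'(x;z-x)=0$ and $f_j'(x;z-x)<0$ for $j\ne i$. So $x\notin sol(\mathrm{VVI})_3$. A point of $W_i$ with $t_i>0$ and $s_i\neq0$ is not efficient, since it is dominated by its orthogonal projection onto the symmetry axis $s_i=0$ of $D$.

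Thus the $2p$ vertices of $D$ are isolated points of $sol(\mathrm{VVI})_3$. They lie in deficient fibres, so the nonempty set $PrEff(\mathrm{VP})$ contains none of them. This gives a further component.

The last proposition shows that the dimension $m+2$ in Theorem 2.5(1) cannot be lowered in general, either for the difference of the two solution sets or for the homotopy type.

**PROPOSITION 3.3.** *For every problem* (VP) *the following hold.*

(1) *If $n\geqslant2$, then $sol(\mathrm{VVI})_3\setminus sol(\mathrm{VVI})_2$ has Hausdorff dimension at most $n-2$.*

(2) *If $m\geqslant1$ and $n\leqslant m+1$, then $sol(\mathrm{VVI})_3$ is not homotopy equivalent to $\mathbb S^m$.*

*Proof.* (1) Let $h=\sum_if_i+\operatorname{dist}(\cdot,D)$. For a finite convex function on $\mathbb R^n$, the points where the subdifferential has dimension at least $2$ form a set of Hausdorff dimension at most $n-2$ (see [18]). So it suffices to show that every $x\in sol(\mathrm{VVI})_3$ with $\dim\partial h(x)\leqslant1$ solves $(\mathrm{VVI})_2$.

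By the sum rule, there is a unit vector $\nu$ such that each $\partial f_i(x)$ is a point or a segment parallel to $\nu$, and the normal cone to $D$ at $x$ lies in $\mathbb R\nu$.

Suppose that $x\notin\operatorname{int}D$. The normal cone is then nonzero, so we can choose the sign of $\nu$ such that $\langle\nu,z-x\rangle\geqslant0$ for all $z\in D$. Let $\xi_i$ maximize $\langle\cdot,\nu\rangle$ over $\partial f_i(x)$. Then $\langle\xi_i,z-x\rangle=f_i'(x;z-x)$ for all $z\in D$. By Lemma 1.2, $x\in sol(\mathrm{VVI})_2$.

Suppose that $x\in\operatorname{int}D$. Apply Lemma 1.1 to the polyhedral functions $z\mapsto f_i'(x;z-x)$ on a cube in $D$ centred at $x$. We obtain $\lambda_i>0$ with $\sum_i\lambda_if_i'(x;v)\geqslant0$ for all small $v$, and hence for all $v$. So $x\in PrEff(\mathrm{VP})\subset sol(\mathrm{VVI})_2$.

(2) Put $S=sol(\mathrm{VVI})_3$, and regard $\mathbb R^n$ as a subspace of $\mathbb R^{m+1}$. We first show that every $x\in\mathbb R^{m+1}\setminus S$ is the origin of a ray that misses $S$.

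For $x\notin D$, this follows by separation. For $x\in D\setminus S$, take $z\in D$ satisfying (1.2), and let $y=x+\theta(x-z)$ with $\theta\geqslant0$. The right derivative of a convex function of one variable is nondecreasing, so
$$f'(y;z-y)=(1+\theta)f'(y;z-x)\leqslant(1+\theta)f'(x;z-x).$$
By Lemma 1.2, $y\notin S$.

Now suppose that $\alpha:\mathbb S^m\to S$ and $\beta:S\to\mathbb S^m$ are continuous and that $\beta\circ\alpha$ is homotopic to the identity. Let $T$ be the complement of the unbounded component of $\mathbb R^{m+1}\setminus\alpha(\mathbb S^m)$. Then $T$ is compact, contains $\alpha(\mathbb S^m)$ and has connected complement. The rays just constructed show that $T\subset S$. By Lemma 1.4(2), $\beta|_T$ is homotopic to a constant. Hence so is $\beta\circ\alpha$, which is impossible. □

## References

1. Geoffrion, A.M. (1968), Proper efficiency and the theory of vector maximization, *Journal of Mathematical Analysis and Applications* 22, 618–630.
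2. Giannessi, F. (1998), On Minty variational principle. In: Giannessi, F., Komlósi, S. and Rapcsák, T. (eds.), *New Trends in Mathematical Programming*, Kluwer, Dordrecht, pp. 93–99.
3. Lee, G.M. and Lee, K.B. (2005), Vector variational inequalities for nondifferentiable convex vector optimization problems, *Journal of Global Optimization* 32, 597–612.
4. Peleg, B. (1972), Topological properties of the efficient point set, *Proceedings of the American Mathematical Society* 35, 531–536.
5. Warburton, A.R. (1983), Quasiconcave vector maximization: connectedness of the sets of Pareto-optimal and weak Pareto-optimal alternatives, *Journal of Optimization Theory and Applications* 40, 537–557.
6. Luc, D.T. (1989), *Theory of Vector Optimization*, Springer, Berlin.
7. Benoist, J. (2001), Contractibility of the efficient set in strictly quasiconcave vector maximization, *Journal of Optimization Theory and Applications* 110, 325–336.
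8. Lee, G.M., Kim, D.S., Lee, B.S. and Yen, N.D. (1998), Vector variational inequality as a tool for studying vector optimization problems, *Nonlinear Analysis* 34, 745–765.
9. Yen, N.D. and Lee, G.M. (2000), On monotone and strongly monotone vector variational inequalities. In: Giannessi, F. (ed.), *Vector Variational Inequalities and Vector Equilibria*, Kluwer, Dordrecht, pp. 467–478.
10. Yen, N.D. and Yao, J.-C. (2011), Monotone affine vector variational inequalities, *Optimization* 60, 53–68.
11. Zhong, R.-Y., Wang, Y.-L. and Fan, J.-H. (2013), Connectedness of solution sets for weak vector variational inequalities on unbounded closed convex sets, *Abstract and Applied Analysis* 2013, Article ID 431717.
12. Hieu, V.T. (2018), Disconnectedness and unboundedness of the solution sets of monotone vector variational inequalities, arXiv:1804.01078.
13. Hieu, V.T. (2018), Numbers of the connected components of the solution sets of monotone affine vector variational inequalities, arXiv:1803.00198.
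14. Rockafellar, R.T. (1970), *Convex Analysis*, Princeton University Press, Princeton.
15. Spanier, E.H. (1966), *Algebraic Topology*, McGraw-Hill, New York.
16. Hurewicz, W. and Wallman, H. (1941), *Dimension Theory*, Princeton University Press, Princeton.
17. Gopalan, P., Kolaitis, P.G., Maneva, E. and Papadimitriou, C.H. (2009), The connectivity of Boolean satisfiability: computational and structural dichotomies, *SIAM Journal on Computing* 38, 2330–2355.
18. Alberti, G., Ambrosio, L. and Cannarsa, P. (1992), On the singularities of convex functions, *Manuscripta Mathematica* 76, 421–435.
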